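\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Exact adaptive rates in pointwise regression for polynomially mixing data and explanatory variables with unknown density}
\author{Claude}
\date{Autonomous unpublished manuscript}

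\begin{document}
\maketitle

\begin{abstract}
We estimate a $\beta$-H\"older regression function at a point of $\R^d$ from a sample whose strong mixing coefficients are $O(k^{-\theta})$, for any $\theta>0$. The design has bounded bivariate densities, and its marginal density is unknown and need not be smooth. The errors may be dependent and heavy-tailed. We determine the minimax pointwise risk up to constants. We construct an estimator that adapts to $\beta$, and show that its logarithmic loss is the price of adapting to classes with a faster rate. For uncorrelated errors, the rate $(\log n/n)^{\beta/(2\beta+d)}$ is attainable if and only if $\theta\ge 2\beta/(2\beta+d)$. For general mixing errors with tail index above $4$, it is attainable if and only if $\theta\ge2\min(1,\beta/d)$. In the first case the estimator does not depend on $\theta$. In the second, no estimator adapts to both $\beta$ and $\theta$ once exponents $\theta<2$ are allowed. This improves a theorem of Bertin, Ferm\'in and Padrino, which requires geometric mixing and independent Gaussian errors, and whose rate is limited by the smoothness of the design density.
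\end{abstract}

\tableofcontents

\section{Introduction}

This article concerns the adaptive estimation of a regression function $r$ at a point $x$, from weakly dependent observations $\{(X_i,Y_i)\}_{i=1}^n$ whose explanatory variables have an unknown density $g$ on $\R^d$. For independent data, the minimax rate over a H\"older class of regularity $\beta$ is $n^{-\beta/(2\beta+d)}$, and not knowing $\beta$ replaces $n$ by $n/\log n$; see Lepski \cite{lepski}, Brown and Low \cite{brownlow} and, for an unknown design, Ga\"iffas \cite{gaiffas}. We ask how much dependence these rates tolerate, and what the rates are beyond that point. Throughout, $\theta$ denotes the exponent of polynomial decay of the mixing coefficients.

Pointwise adaptation under geometric mixing was obtained by Bertin and Klutchnikoff \cite{bk} for densities, and by Bertin, Ferm\'in and Padrino \cite{bfpknown} for regression with known $g$. Delattre and Ga\"iffas \cite{dg} treat sub-Gaussian martingale errors and $\beta\le1$. For a positive design density on $\R$, their risk bound assumes absolute regularity with $\theta>(\beta+1)/(2\beta)$. For global risks we mention Asin and Johannes \cite{aj}, and Caron Parte, Dedecker and Michel \cite{cdm}, who obtain the squared empirical $L^2$ rate $n^{-\min(\theta,2\beta/(2\beta+1))}$ for conditionally Gaussian errors with short memory.

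When only the pair $(X_i,Y_i)$ is assumed to be mixing, the classical analysis of kernel estimators uses bounded bivariate densities and needs $\theta>2$ to recover the independent rate; see Bosq \cite{bosq}. Johannes and Subba Rao \cite{jsr} give non-adaptive upper bounds for smaller $\theta$ under a weaker, pairwise, mixing condition. Lovas and Tukora \cite{lt} prove deviation bounds for a median-of-means Nadaraya--Watson estimator. We know of no matching lower bounds for pointwise risk in this setting.

Our starting point is the main theorem of Bertin, Ferm\'in and Padrino \cite[Theorem 5]{bfp}. There $d=1$, the design is geometrically strongly mixing with bounded bivariate densities, and the errors are i.i.d.\ Gaussian and independent of the design. If $rg$ and $g$ have regularities $\beta_1$ and $\beta_2$, a ratio of two Goldenshluger--Lepski estimators converges at the rate $(\log n/n)^{\beta/(2\beta+1)}$ with $\beta=\beta_1\wedge\beta_2$.

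We keep the bounds on the design densities used in \cite{bfp} and remove the other restrictions. Let $\beta$ be the regularity of $r$ alone. We prove that the minimax root mean squared error is of order
\begin{equation}\label{eq:intro}
n^{-\frac{\beta}{2\beta+d}}+n^{-\kappa}+n^{-\frac\theta2},
\end{equation}
with an explicit logarithmic correction in one boundary case. The middle term is present only when the errors are allowed to be correlated. Its exponent is given in \eqref{eq:kappa}; for bounded errors it is
\[
\kappa=\begin{cases}
\theta/(2+2\theta)&\text{if }\beta\le d,\\
\beta\theta/(2\beta\theta+2d)&\text{if }\beta>d,\ \theta\ge1,\\
\beta\theta/\{(\beta+d)(1+\theta)\}&\text{if }\beta>d,\ \theta\le1.
\end{cases}
\]
Adaptation to $\beta$ replaces $n$ by $n/\log n$ in the first two terms of \eqref{eq:intro} and leaves the third unchanged. In particular, in the model of \cite{bfp} the adaptive rate of independent data holds for all $\beta$ if and only if $\theta\ge1$, with no smoothness of $g$. For general bounded errors the corresponding condition is $\theta\ge2$, and below this value one cannot adapt to $\beta$ and $\theta$ together.

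The estimator combines two known devices. One is the median of estimators computed on separate blocks \cite{ny}, used for mixing data in \cite{lo,lt}. The other is the intersection of confidence intervals of Goldenshluger and Nemirovski \cite{gn}, a form of Lepski's method. Sharpness comes from a first-moment inequality in which covariances are summed only up to lag $n^{1/(1+\theta)}$. Its proof uses blocks and martingale approximation in the manner of Rio \cite{rio}. The lower bounds use the constrained risk argument of \cite{brownlow} and a process with rare long visits near $x$, at many time scales at once. Long sojourns are a classical source of examples in mixing theory \cite{dmr}. Our impossibility result has an analogue for contaminated independent data, due to Liu and Gao \cite{liugao}.

Section \ref{sec:model} gives the hypotheses and examples, Section \ref{sec:proc} the estimator, and Section \ref{sec:res} the results. Technical lemmas are in Appendix \ref{app:tech}. The upper and lower bounds are proved in Appendices \ref{app:up} and \ref{app:low}.

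\section{Model}\label{sec:model}

We observe $(X_i,Y_i)\in\R^d\times\R$ with
\begin{equation}\label{eq:model}
Y_i=r(X_i)+\varepsilon_i+\xi_i,\qquad i=1,\dots,n.
\end{equation}
The error has an uncorrelated part $\varepsilon_i$ and a part $\xi_i$ whose dependence is restricted only through mixing. Either may vanish. The risk of an estimator $\tilde r$ of $r(x)$ under a law $P$ is
\[
R(\tilde r,P)=\E_P(\tilde r-r(x))^2 .
\]
Let $B_h=x+[-h/2,h/2]^d$, $h_{\max}=(\log n)^{-2}$ and $B(x)=B_{h_{\max}}$. The hypotheses on the design densities are those of \cite{bfp}.
\begin{itemize}
\item[$(H_1)$] The $X_i$ have a common density $g$, and $0<g_{\inf}\le g\le g_{\sup}$ on $B(x)$.
\item[$(H_2)$] For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $Q$ on $B(x)^2$.
\end{itemize}
Put $Z_i=(X_i,\varepsilon_i,\xi_i)$. Let $\alpha_k$ be the supremum of $|\PP(F\cap F')-\PP(F)\PP(F')|$ over all $t$, $F\in\sigma(Z_i:i\le t)$ and $F'\in\sigma(Z_i:i\ge t+k)$. Stationarity is not required. Given $A,\theta,r_{\sup},\sigma>0$, $\tau\ge0$ and $p\in(2,\infty]$, we assume the following.
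\begin{itemize}
\item[$(H_3)$] $\alpha_k\le Ak^{-\theta}$ for all $k\ge1$.
\item[$(H_4)$] $|r(x)|\le r_{\sup}$.
\item[$(H_5)$] $\E[\varepsilon_i\mid X_i]=0$, $\E[\varepsilon_i^2\mid X_i]\le\sigma^2$, and $\E[\varepsilon_i\varepsilon_j\mid X_i,X_j]=0$ for $i\ne j$.
\item[$(H_6)$] $\E[\xi_i\mid X_i]=0$, and $\PP(|\xi_i|>\tau y\mid X_i,X_j)\le y^{-p}$ for $y>1$ and $i\ne j$.
\end{itemize}
For $p=\infty$ the last inequality means $|\xi_i|\le\tau$. If $\tau=0$, then $\xi_i=0$ and we take $p=\infty$. We write $\gamma=1-2/p\in(0,1]$.

\begin{example}\label{ex:bfp}
The model of \cite{bfp} satisfies the hypotheses with $\tau=0$ and every $\theta$. Indeed, adjoining an independent i.i.d.\ sequence to $(X_i)$ does not change its mixing coefficients.
\end{example}

\begin{example}
In the autoregression $Y_i=X_{i+1}=r(X_i)+\varepsilon_i$, with centred i.i.d.\ innovations of finite variance, $(H_5)$ holds and $\tau=0$. If the innovations have a bounded density, $(H_2)$ follows from $(H_1)$.
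\end{example}

\begin{example}
Let $(X_i,Y_i)$ be any stationary sequence with $|Y_i|\le\tau/2$, and let $r(u)=\E[Y_i\mid X_i=u]$. Then $(H_5)$ and $(H_6)$ hold with $\varepsilon_i=0$ and $p=\infty$. This covers binary responses, and prediction of a bounded series several steps ahead.
\end{example}

\section{Statistical Procedure}\label{sec:proc}

Let $J_n$ be the smallest power of $2$ that is at least $32\log n$. Take $J=J_n$ and $N=\lfloor n/(16J)\rfloor$. We use the $8J$ segments
\[
I_t=\{2(t-1)N+1,\dots,(2t-1)N\},\qquad t=1,\dots,8J,
\]
and the bandwidths $\cH=\{2^{-j}:j\in\mathbb N\}\cap[n^{-1/d},h_{\max}]$.

\medskip\noindent\textbf{Stochastic error.} Put $\ell=\lceil N^{1/(1+\theta)}\rceil$. For $h>0$ define
\begin{gather*}
b_k(h)=\min\{1,k^{-\theta}h^{-2d}\}^{\gamma},\qquad
D_N(h)=\Big(\frac1N\sum_{k=1}^{\ell}b_k(h)\Big)^{1/2},\\
\Delta_N(h)=(Nh^d)^{-1/2}+D_N(h).
\end{gather*}
Fix a degree $m_0\ge0$. Let $\Phi(u)\in\R^q$ be the vector of monomials of degree at most $m_0$ in $u\in\R^d$, with first entry $1$. With the explicit constant $A_2$ of Appendix \ref{app:const}, set
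\[
V(h)=32q\big\{\sigma\sqrt{g_{\sup}}\,(Nh^d)^{-1/2}+\tau A_2\Delta_N(h)\big\}.
\]
The function $V$ is nonincreasing, and $V(h)\le2^dV(2h)$.

\medskip\noindent\textbf{Local polynomial intervals.} Let $\Phi_{i,h}=\Phi((X_i-x)/h)\ind_{\{X_i\in B_h\}}$ and
\[
G_{t,h}=\frac1{Nh^d}\sum_{i\in I_t}\Phi_{i,h}\Phi_{i,h}^\top,\qquad
\hat r_{t,h}=e_1^\top G_{t,h}^{-1}\frac1{Nh^d}\sum_{i\in I_t}\Phi_{i,h}Y_i .
\]
Let $\lambda_{t,h}$ be the smallest eigenvalue of $G_{t,h}$. Let $\cI_{t,h}$ be the closed interval with centre $\hat r_{t,h}$ and half-length $V(h)/\lambda_{t,h}$. If $\lambda_{t,h}=0$, take $\cI_{t,h}=\R$.

The \emph{median interval} $\cI_h$ has as left endpoint the $4J$-th smallest left endpoint of the $\cI_{t,h}$, and as right endpoint the $4J$-th smallest right endpoint. It is nonempty. For $y\in\R$ and $\delta\in[0,\infty]$ it has the following property:
\begin{itemize}
\item[(M)] If more than $4J$ of the $\cI_{t,h}$ contain $y$ and lie in $[y-\delta,y+\delta]$, then the same is true of $\cI_h$.
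\end{itemize}

\noindent\textbf{Bandwidth selection.} Let
\[
\hat h=\max\Big\{h\in\cH:\bigcap_{h'\in\cH,\,h'\le h}\cI_{h'}\ne\emptyset\Big\}.
\]
Take the point closest to $0$ in the intersection corresponding to $\hat h$. Its projection on $[-r_{\sup},r_{\sup}]$ is our estimator $\hat r$.

The estimator never uses the smoothness of $r$ or the constant $g_{\inf}$. If $\tau=0$, the only model constants it uses are $\sigma$, $g_{\sup}$ and $r_{\sup}$, as in \cite{bfp}. If $\tau>0$, it also uses $\tau,p,\theta,A$ and $Q$. The numerical constants are chosen for the proofs and are not calibrated for practice.

\section{Results}\label{sec:res}

All statements are for $n$ sufficiently large. The threshold on $n$, the positive constants $c,C$ and the constants in $\asymp$ depend only on $d$, $m_0$, the parameters of the hypotheses and those of the H\"older classes involved.

\subsection{Results for a single segment}

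The variance of a kernel average involves covariances at all lags up to $N$. The first proposition shows that its first absolute moment involves only the lags up to $\ell$.

\begin{proposition}\label{prop:dev}
Assume $(H_1)$--$(H_3)$, and let $h\le h_{\max}$. Let $W_i=\phi(X_i)\zeta_i$, where $|\phi|\le\ind_{B_h}$ and $\zeta_i$ is a function of $Z_i$ such that $\PP(|\zeta_i|>y\mid X_i,X_j)\le y^{-p}$ for $y>1$ and $j\neq i$. For every set $I$ of $N$ consecutive indices,
\[
\E\Big|\frac1{Nh^d}\sum_{i\in I}(W_i-\E W_i)\Big|\le A_2\Delta_N(h).
\]
If $\zeta_i=1$ and $(H_2)$ is not assumed, the left side is at most $C(\ell/(Nh^d))^{1/2}$.
\end{proposition}

Let $\omega(h)$ be the minimum of $\sup_{B_h}|r-\pi|$ over polynomials $\pi$ of degree at most $m_0$ with $\pi(x)=r(x)$. It is nondecreasing in $h$. Let $\lambda_0>0$ be the smallest eigenvalue of $g_{\inf}\int_{[-1/2,1/2]^d}\Phi\Phi^\top$. Consider the two conditions
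\begin{gather}
32q\,g_{\sup}\,\omega(h)\le V(h),\label{eq:bias}\\
\max_t\PP(\lambda_{t,h}<\lambda_0/2)\le1/16.\label{eq:gram}
\end{gather}

\begin{proposition}\label{prop:seg}
Assume $(H_1)$--$(H_6)$, and let $h\in\cH$.
\begin{itemize}
\item[i)] Under \eqref{eq:bias}, $\PP(r(x)\notin\cI_{t,h})\le1/16$ for every $t$.
\item[ii)] There is $c>0$ such that $\Delta_N(h)\le c$ implies \eqref{eq:gram}.
\end{itemize}
If $\tau=0$, both statements hold without $(H_2)$, with $\ell/(Nh^d)$ in place of $\Delta_N(h)$ in ii).
\end{proposition}

\subsection{Oracle inequality and adaptivity of the estimator $\hat r$}

\begin{theorem}[Oracle inequality]\label{th:oracle}
Assume $(H_1)$--$(H_6)$. For every $h\in\cH$ satisfying \eqref{eq:bias} and \eqref{eq:gram},
\[
R(\hat r,P)\le16\lambda_0^{-2}V(h)^2+C(n^{-1}+n^{-\theta}).
\]
If $\tau=0$, hypothesis $(H_2)$ is not needed.
\end{theorem}

\begin{definition}
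Let $\beta,L>0$ and $l=\lceil\beta\rceil-1$. The H\"older class $\Sigma(\beta,L)$ consists of the functions that are $l$ times differentiable on $B(x)$ and whose partial derivatives of order $l$ are $(\beta-l)$-H\"older there with constant $L$. We write $\cP(\beta)$ for the set of laws \eqref{eq:model} satisfying $(H_1)$--$(H_6)$ with $r\in\Sigma(\beta,L)$, and $\cP_0$ for the subset on which $r=0$.
\end{definition}

To state the rates, put $\rho=\min(\gamma,1/\theta)$ and
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\beta)=\frac{\theta}{2(1+\theta)}\max\Big\{1,\frac{\beta(1+\rho)}{\beta+\rho d}\Big\}.
\end{equation}
Let $\chi_\beta(t)=t^{-\kappa}$, except when $\theta\gamma=1$ and $\beta>d$, in which case $\chi_\beta(t)=(\log t/t)^\kappa$. Finally let
\[
\psi_\beta(t)=t^{-\frac\beta{2\beta+d}}+\ind_{\{\tau>0\}}\,\chi_\beta(t).
\]

\begin{theorem}[Adaptivity]\label{th:adapt}
For every $\theta>0$, $0<\beta\le m_0+1$ and $L>0$,
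\[
\sup_{P\in\cP(\beta)}R(\hat r,P)^{1/2}\le C\Big\{\psi_\beta\Big(\frac n{\log n}\Big)+n^{-\theta/2}\Big\}.
\]
If $\tau=0$ and $\theta>d/(2\beta)$, the bound remains true without $(H_2)$.
\end{theorem}

\begin{remark}
If $rg$ and $g$ have regularities $\beta_1$ and $\beta_2$ and $g(x)>0$, then $r$ has regularity at least $\beta_1\wedge\beta_2$ near $x$. By Example \ref{ex:bfp}, Theorem \ref{th:adapt} therefore gives the rate of \cite[Theorem 5]{bfp}. It gives a polynomially faster one whenever $r$ is smoother than $g$. For $\tau=0$ and $d=1$, it gives the rate $(\log n/n)^{\beta/(2\beta+1)}$ without $(H_2)$ when $\theta>1/(2\beta)$ and $\theta\ge2\beta/(2\beta+1)$. For $\beta\le1$, this is weaker than the condition of \cite{dg} recalled in the introduction.
\end{remark}

\subsection{Optimality of the rates}

In this subsection we assume $g_{\inf}<g_{\sup}$ and $g_{\inf}^2<Q$, so that $(H_1)$ and $(H_2)$ leave room for perturbations.

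\begin{theorem}[Minimax rate]\label{th:minimax}
For all $\theta,\beta,L>0$,
\[
\inf_{\tilde r}\sup_{P\in\cP(\beta)}R(\tilde r,P)^{1/2}\asymp\psi_\beta(n)+n^{-\theta/2}.
\]
\end{theorem}

The exponent of this rate is $e(\beta)=\min\{\beta/(2\beta+d),\theta/2,\kappa(\beta)\}$, where $\kappa$ is omitted if $\tau=0$.

\begin{theorem}[Price of adaptation]\label{th:price}
Let $e(\beta')>e(\beta)$ and $a>0$. There is $c>0$ such that, for large $n$, every estimator with $\sup_{P\in\cP(\beta')}R(\tilde r,P)^{1/2}\le(\log n)^an^{-e(\beta')}$ satisfies
\[
\sup_{P\in\cP(\beta)}R(\tilde r,P)^{1/2}\ge c\Big\{\psi_\beta\Big(\frac n{\log n}\Big)+n^{-\theta/2}\Big\}.
\]
\end{theorem}

\begin{remark}
Such a $\beta'$ exists whenever $e(\beta)<\theta/2$. If instead $\theta/2$ is strictly smaller than the other exponents, Theorems \ref{th:adapt} and \ref{th:minimax} show that adaptation costs only a constant. This leaves at most one value of $\beta$, where the two regimes meet. At that value we do not claim that the logarithm in Theorem \ref{th:adapt} is necessary.
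\end{remark}

\begin{corollary}[Exact mixing conditions]\label{cor}
Let $\beta\le m_0+1$, and assume $\tau=0$ or $p>4$. Some estimator has root mean squared error $O((\log n/n)^{\beta/(2\beta+d)})$ uniformly on $\cP(\beta)$ if and only if
\[
\theta\ge\frac{2\beta}{2\beta+d}\quad\text{when }\tau=0,\qquad
\theta\ge2\min\Big(1,\frac\beta d\Big)\quad\text{when }\tau>0 .
\]
In that case $\hat r$ is such an estimator.
\end{corollary}

For $\tau=0$ the estimator adapts to $\theta$, since it does not depend on it. For $\tau>0$ and $p>4$, the estimator built with $\theta=2$ serves for all $\theta\ge2$. The last theorem shows that this range cannot be enlarged. Let $\cP^{\rm iid}(\beta)$ be the subset of $\cP(\beta)$ with i.i.d.\ observations and Gaussian errors independent of the design.

\begin{theorem}[No adaptation to the mixing rate]\label{th:no}
Let $\tau>0$. Every estimator satisfies
\[
\max\Big\{\sup_{P\in\cP_0}R(\tilde r,P),\ \sup_{P\in\cP^{\rm iid}(d)}R(\tilde r,P)\Big\}^{1/2}\ge c\,n^{-\frac\theta{2(1+\theta)}}.
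\]
\end{theorem}

If $\theta<2$, the exponent on the right is smaller than $1/3$, the minimax exponent of $\cP^{\rm iid}(d)$. It is also smaller than $e(\beta)$ for every $\beta>d$, and $\cP_0\subset\cP(\beta)$. Every estimator therefore loses a power of $n$ on one of the classes $\cP^{\rm iid}(d)$ and $\cP(\beta)$.

\begin{remark}
All lower bounds use strictly stationary laws that satisfy the hypotheses on a fixed neighbourhood of $x$. In Theorems \ref{th:minimax} and \ref{th:price}, the laws being compared have the same design density, constant near $x$. Knowing $g$ thus does not improve the rates.
\end{remark}

\appendix

\section{Technical Results}\label{app:tech}

\subsection{Constants and known inequalities}\label{app:const}

We set
\[
A_0=\frac{2(Q+g_{\sup}^2+g_{\sup})}{\gamma},\qquad A_1=8A+4A_0,\qquad A_2=2A_1+2\sqrt{2A_1}.
\]
If the $\sigma$-fields generated by real random variables $U$ and $U'$ have strong mixing coefficient at most $\alpha$, then (see \cite[Section 1.2.2]{doukhan})
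\begin{equation}\label{eq:cov}
|\Cov(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty,\qquad
|\Cov(U,U')|\le8\sqrt\alpha\,\|U-\E U\|_2\|U'\|_\infty .
\end{equation}
We also use Hoeffding's inequality: a sum of $J$ independent indicators exceeds its mean by at least $Jy$ with probability at most $e^{-2Jy^2}$. In all proofs, $v=h^d$.

\subsection{Statements of technical results}

Applied directly to $\log n$ segments, a blocking argument gives a failure probability that exceeds $n^{-\theta}$ by a power of $\log n$; compare \cite[Corollary 2.5]{lt}. The first lemma removes this factor.

\begin{lemma}\label{lem:maj}
Assume $(H_3)$. Define the segments with any integer $1\le J\le J_n$, and let $\cH'\subset\cH$. For $t\le8J$ and $h\in\cH'$, let $F_{t,h}\in\sigma(Z_i:i\in I_t)$ have probability at most $1/8$. Then
\[
\PP\Big(\exists h\in\cH':\ \sum_{t=1}^{8J}\ind_{F_{t,h}}\ge4J\Big)\le42|\cH'|^2e^{-J/16}+Cn^{-\theta}.
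\]
\end{lemma}

\begin{lemma}\label{lem:rate}
Let $\beta>0$. For large $N$,
\begin{equation}\label{eq:inf}
\inf_{h>0}\{h^\beta+\Delta_N(h)\}\le C\{N^{-\beta/(2\beta+d)}+\chi_\beta(N)\}.
\end{equation}
Moreover, there are $h_N\to0$ with $h_N^d\ge N^{-\theta/(2+2\theta)}$, with equality if $\beta\le d$, such that
\begin{equation}\label{eq:hN}
D_N(h_N)\asymp\chi_\beta(N)\le h_N^\beta .
\end{equation}
\end{lemma}

\subsection{Proofs of technical results}

\subsubsection{Proof of Lemma \ref{lem:maj}}

Divide the segments into eight groups of $J$ consecutive segments. Call a group \emph{bad} if, for some $h\in\cH'$, at least $J/4$ of its events $F_{t,h}$ occur.

Fix a group and $h$. Let $H$ be the vector of the indicators that precede $\ind_{F_{t,h}}$ in the group. The total variation distance between the law of $(H,\ind_{F_{t,h}})$ and the product of its two marginals is
\[
\sum_z\big|\PP(\{H=z\}\cap F_{t,h})-\PP(H=z)\PP(F_{t,h})\big|\le2\alpha_N,
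\]
as one sees by separating the positive and negative terms. By induction, the law of the $J$ indicators is within $2J\alpha_N$ of the product law. By Hoeffding's inequality, each group is bad with probability at most
\[
\eta=|\cH'|(e^{-J/32}+2JAN^{-\theta}).
\]

If at most two groups are bad, then for each $h$ at most $2J+6J/4<4J$ events occur. If three groups are bad, two of them are not adjacent. There are $21$ non-adjacent pairs, and each is separated by at least $2JN\ge n/16$ time steps. The probability in the lemma is therefore at most
\[
21\{\eta^2+A(n/16)^{-\theta}\}\le42|\cH'|^2e^{-J/16}+C(\log n)^{4+2\theta}n^{-2\theta}+Cn^{-\theta}.
\]
Here we used $|\cH'|\le C\log n$ and $J\le C\log n$. The middle term is $O(n^{-\theta})$. \qed

\subsubsection{Proof of Lemma \ref{lem:rate}}

Let $\epsilon=N^{-\theta/(1+\theta)}$, so that $\ell/N\asymp\epsilon$ and $D_N(h)^2\le2\epsilon$ for all $h$. Suppose $\sqrt\epsilon\le v\le1$, and put $k_0=\lceil v^{-2/\theta}\rceil$. Then
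\[
k_0\le\ell,\qquad k_0/\ell\asymp(\epsilon/v^2)^{1/\theta},\qquad b_k(h)\asymp\min\{1,(k_0/k)^{\theta\gamma}\}.
\]
The sum $\sum_{k\le\ell}b_k(h)$ is of order $\ell(k_0/\ell)^{\theta\gamma}$ if $\theta\gamma<1$, of order $k_0\log(e\ell/k_0)$ if $\theta\gamma=1$, and of order $k_0$ if $\theta\gamma>1$. Hence
\begin{equation}\label{eq:D}
D_N(h)^2\asymp
\begin{cases}
\epsilon(\epsilon/v^2)^\rho&\text{if }\theta\gamma\ne1,\\
N^{-1}v^{-2/\theta}\log(ev^2/\epsilon)&\text{if }\theta\gamma=1.
\end{cases}
\end{equation}

If $\beta\le d$, then $\chi_\beta(N)=\sqrt\epsilon$. The choice $h_N^d=\sqrt\epsilon$ gives \eqref{eq:hN}, and $h=N^{-1/(2\beta+d)}$ gives \eqref{eq:inf}.

If $s=\beta/d>1$, define $h_N$ by $h_N^\beta=\chi_\beta(N)$, and let $v=h_N^d$. When $\theta\gamma\neq1$ we have $\epsilon/v^2=\epsilon^{(s-1)/(s+\rho)}\le1$, so
\[
D_N(h_N)^2\asymp\epsilon^{s(1+\rho)/(s+\rho)}=\chi_\beta(N)^2 .
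\]
When $\theta\gamma=1$ we have $2\kappa=s\theta/(s\theta+1)$, $\log(v^2/\epsilon)\asymp\log N$ and $v^{-2/\theta}=(\log N/N)^{-1/(s\theta+1)}$. Again \eqref{eq:D} gives \eqref{eq:hN}. Since $D_N$ is nonincreasing, $h=\max\{h_N,N^{-1/(2\beta+d)}\}$ gives \eqref{eq:inf}. \qed

\section{Properties of the estimator $\hat r$: Oracle Inequality and Upper Bounds}\label{app:up}

\subsection{Proof of Proposition \ref{prop:dev}}

\emph{Truncation.} Write $b_k=b_k(h)$. Let $M_k=(v^2k^\theta)^{1/p}$ if $v^2k^\theta\ge1$, and $M_k=0$ otherwise. For $i\ne j$,
\begin{equation}\label{eq:M}
k^{-\theta}M_k^2\le v^2b_k,\qquad
\E\big[\zeta_i^2\ind_{\{|\zeta_i|>M_k\}}\mid X_i,X_j\big]\le b_k/\gamma .
\end{equation}
The first relation is an equality when $M_k>0$. For the second, integrating the tail bound gives $\E[\zeta_i^2\mid X_i,X_j]\le1/\gamma$, which settles the case $M_k=0$. If $M_k\geq1$, it gives the bound $M_k^{2-p}/\gamma=b_k/\gamma$ for $p<\infty$, and $0$ for $p=\infty$. We also get $\E W_i^2\le A_0v$.

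For a given $k$, put $W_i'=W_i\ind_{\{|\zeta_i|\le M_k\}}$ and $W_i''=W_i-W_i'$. We have
\[
|\zeta_i\zeta_j|\ind_{\{|\zeta_i|>M_k\}}\le\zeta_i^2\ind_{\{|\zeta_i|>M_k\}}+\zeta_j^2\ind_{\{|\zeta_j|>M_k\}} .
\]
With \eqref{eq:M} and $(H_2)$, this gives $\E|W_i''W_j|\le2Qv^2b_k/\gamma$ for all $i\ne j$. Applied to independent copies of $Z_i$ and $Z_j$, it gives $\E|W_i''|\,\E|W_j|\le2g_{\sup}^2v^2b_k/\gamma$. Consequently
\begin{equation}\label{eq:tail}
|\Cov(W_i'',\widetilde W_j)|\le A_0v^2b_k\qquad\text{whenever }i\ne j\text{ and }|\widetilde W_j|\le|W_j|.
\end{equation}
If $|i-j|=k$, write
\[
\Cov(W_i,W_j)=\Cov(W_i',W_j')+\Cov(W_i'',W_j)+\Cov(W_i',W_j'').
\]
By \eqref{eq:cov}, \eqref{eq:M} and \eqref{eq:tail}, $|\Cov(W_i,W_j)|\le(4A+2A_0)v^2b_k$.

\emph{Blocks.} Put $T^2=v+v^2\sum_{k\le\ell}b_k$. Cut $I$ into at most $2N/\ell$ consecutive blocks of length $\ell$, the last possibly shorter. Let $U_j$ be the sum of $W_i-\E W_i$ over block $j$. The covariance bound gives $\E U_j^2\le A_1\ell T^2$.

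Let $\mathcal F_j$ be generated by the $Z_i$ in the first $j$ blocks, and be trivial for $j\le0$. Let $R_j=\E[U_j\mid\mathcal F_{j-2}]$. The variables $U_j-R_j$ with $j$ of a given parity are orthogonal, and $\E(U_j-R_j)^2\le\E U_j^2$. Hence
\begin{equation}\label{eq:mart}
\E\Big|\sum_j(U_j-R_j)\Big|\le2\sqrt{2A_1N}\,T.
\end{equation}

\emph{Conditional means.} We have $\E|R_j|=\Cov(U_j,\sgn R_j)$. Split the variables of block $j$ at level $M_\ell$. The sum of the $W_i'$ is bounded by $\ell M_\ell$. By \eqref{eq:tail} and $\ell b_\ell\le\sum_{k\le\ell}b_k$, the sum of the $W_i''$ has variance at most $A_0(\ell v+\ell^2v^2b_\ell)\le A_0\ell T^2$. The two inequalities \eqref{eq:cov} give
\[
\E|R_j|\le4A\ell^{1-\theta}M_\ell+8\sqrt{AA_0}\,\ell^{(1-\theta)/2}T\le A_1\ell^{(1-\theta)/2}T,
\]
where we used $\ell^{1-\theta}M_\ell^2\le\ell v^2b_\ell\le T^2$. As $\ell^{1+\theta}\ge N$, we get $\sum_j\E|R_j|\le2A_1\sqrt N\,T$. Add \eqref{eq:mart} and divide by $Nv$. Since $T/(\sqrt N\,v)\le\Delta_N(h)$, the first claim follows.

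If $\zeta_i=1$, then $\E U_j^2\le g_{\sup}\ell^2v$ without $(H_2)$. The left side of \eqref{eq:mart} is then at most $C\sqrt{N\ell v}$. The second inequality in \eqref{eq:cov} gives $\sum_j\E|R_j|\le CN\ell^{-\theta/2}\sqrt v\le C\sqrt{N\ell v}$. This proves the second claim. \qed

\subsection{Proof of Proposition \ref{prop:seg}}

i) Let $\pi$ attain $\omega(h)$, and put
\[
S=\frac1{Nv}\sum_{i\in I_t}\Phi_{i,h}\{(r-\pi)(X_i)+\varepsilon_i+\xi_i\}.
\]
Least squares reproduces $\pi$, so $\hat r_{t,h}-r(x)=e_1^\top G_{t,h}^{-1}S$ if $\lambda_{t,h}>0$. Thus $r(x)\in\cI_{t,h}$ whenever the Euclidean norm of $S$ is at most $V(h)$.

Each coordinate of $\Phi_{i,h}$ is bounded by $\ind_{B_h}(X_i)$. In each coordinate of $S$, the three terms therefore have first absolute moments at most
\[
g_{\sup}\,\omega(h),\qquad\sigma\sqrt{g_{\sup}}\,(Nv)^{-1/2},\qquad\tau A_2\Delta_N(h).
\]
These bounds follow from $(H_1)$, from the orthogonality in $(H_5)$, and from Proposition \ref{prop:dev} with $\zeta_i=\xi_i/\tau$. The last step is void if $\tau=0$. By \eqref{eq:bias}, $\E|S|\le V(h)/16$, and Markov's inequality concludes.

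ii) By $(H_1)$, the smallest eigenvalue of $\E G_{t,h}$ is at least $\lambda_0$. Proposition \ref{prop:dev} with $\zeta_i=1$, applied to each entry, gives $\E\|G_{t,h}-\E G_{t,h}\|\le q^2A_2\Delta_N(h)$ in operator norm. Without $(H_2)$ it gives the bound $C(\ell/(Nv))^{1/2}$. Apply Markov's inequality. \qed

\subsection{Proof of Theorem \ref{th:oracle}}

For $h'\in\cH$ with $h'\le h$, let
\[
F_{t,h'}=\{r(x)\notin\cI_{t,h'}\}\cup\{\lambda_{t,h}<\lambda_0/2\}.
\]
By monotonicity, \eqref{eq:bias} holds at $h'$. Hence $\PP(F_{t,h'})\le1/8$, by Proposition \ref{prop:seg} i) and \eqref{eq:gram}. Since $e^{-J_n/16}\le n^{-2}$, Lemma \ref{lem:maj} gives an event $\Omega$, with $\PP(\Omega^c)\le C(n^{-1}+n^{-\theta})$, on which fewer than $4J$ of the $F_{t,h'}$ occur for each $h'\le h$.

On $\Omega$, property (M) shows that $r(x)\in\cI_{h'}$ for all $h'\le h$. Thus $\hat h\ge h$, and the selected point lies in $\cI_h$. Outside $F_{t,h}$, the interval $\cI_{t,h}$ contains $r(x)$ and has length at most $4V(h)/\lambda_0$. By (M) again,
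\begin{equation}\label{eq:good}
r(x)\in\cI_h\subset[r(x)-4V(h)/\lambda_0,\ r(x)+4V(h)/\lambda_0].
\end{equation}
By $(H_4)$, projection does not increase the error. So $|\hat r-r(x)|\le4V(h)/\lambda_0$ on $\Omega$, while $|\hat r-r(x)|\le2r_{\sup}$ always. \qed

\subsection{Proof of Theorem \ref{th:adapt}}\label{app:adapt}

By Taylor's formula, $32qg_{\sup}\omega(h)\le C_1h^\beta$ for all $r\in\Sigma(\beta,L)$ and $h\le h_{\max}$, with a constant $C_1>0$. Let $h^*$ be the largest $h\in\cH$ with $C_1h^\beta\le V(h)$. For large $n$ this inequality holds at the smallest element of $\cH$, where $V\ge c$. It fails at the largest, where $V$ is bounded by a negative power of $n$. So $h^*$ exists, it satisfies \eqref{eq:bias}, and $2h^*\in\cH$. It follows that
\[
V(h^*)\le2^dV(2h^*)\le2^dC_1(2h^*)^\beta .
\]
Considering $h\le h^*$ and $h>h^*$ separately, we obtain
\begin{equation}\label{eq:Vstar}
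V(h^*)\le C\inf_{h>0}\{h^\beta+V(h)\}\le C\psi_\beta(N).
\end{equation}
The last step uses \eqref{eq:inf} if $\tau>0$, and the choice $h=N^{-1/(2\beta+d)}$ if $\tau=0$.

In particular $V(h^*)\to0$, so $N(h^*)^d\to\infty$. Also $D_N(h^*)^2\le\ell/N\to0$. By Proposition \ref{prop:seg} ii), $h^*$ satisfies \eqref{eq:gram}. Theorem \ref{th:oracle} now gives the result, because $N\asymp n/\log n$ and $n^{-1/2}\le\psi_\beta(N)$.

If $\tau=0$, then $h^*\asymp N^{-1/(2\beta+d)}$. When $\theta>d/(2\beta)$, this implies $\ell/(N(h^*)^d)\to0$, so \eqref{eq:gram} holds without $(H_2)$. \qed

\subsection{Proof of the upper bound in Theorem \ref{th:minimax}}

Here $\beta$ and $L$ are known, and we take $m_0=\lceil\beta\rceil-1$. We combine intervals of different confidence levels, as in Devroye, Lerasle, Lugosi and Oliveira \cite{dllo}.

For each $J\in\{1,2,4,\dots,J_n\}$, carry out the construction of Section \ref{sec:proc} with $N=\lfloor n/(16J)\rfloor$. Let $\cI^J$ be the median interval at the corresponding deterministic bandwidth $h^*$. The argument of Appendix \ref{app:adapt} holds uniformly in $J$, since $cn/\log n\le N\le n$. The exponents in $\psi_\beta$ are at most $1/2$, so $\psi_\beta(N)\le CJ\psi_\beta(n)$. Apply Lemma \ref{lem:maj} with the single bandwidth $h^*$. By \eqref{eq:good} and \eqref{eq:Vstar}, there is an event $\Omega_J$ with
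\[
\PP(\Omega_J^c)\le42e^{-J/16}+Cn^{-\theta},
\]
on which $\cI^J$ contains $r(x)$ and has length at most $CJ\psi_\beta(n)$.

Take the smallest $J$ for which $\bigcap_{J'\ge J}\cI^{J'}$ is nonempty. Let $\tilde r$ be the point of this intersection closest to $0$, projected on $[-r_{\sup},r_{\sup}]$. If $\Omega_{J'}$ holds for all $J'\ge J$, then $|\tilde r-r(x)|\le CJ\psi_\beta(n)$. Splitting according to the largest $J$ for which $\Omega_J$ fails, we get
\[
R(\tilde r,P)\le C\psi_\beta(n)^2\Big(1+\sum_{J<J_n}J^2\PP(\Omega_J^c)\Big)+4r_{\sup}^2\PP(\Omega_{J_n}^c).
\]
The sum is at most $C+Cn^{-\theta}(\log n)^2$, and the last term is at most $C(n^{-2}+n^{-\theta})$. \qed

\section{Lower Bounds}\label{app:low}

Choose $g_0\in(g_{\inf},g_{\sup})$ with $g_0^2<Q$. Let $\Gamma$ be the cube centred at $x$ of volume $1/g_0$, and let $f_0=g_0\ind_\Gamma$. For large $n$, $B(x)\subset\Gamma$. Fix a $C^\infty$ probability density $\varphi$ supported in $[-1/2,1/2]^d$, with $\varphi(0)>0$. In all constructions the $\varepsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of everything else, so $(H_5)$ holds. Likelihood ratios refer to the $n$ observations.

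\subsection{A process with episodes}\label{app:epi}

Let $\cK=\{k_0,2k_0,4k_0,\dots\}$ be a finite set of positive integers. Put $w_k=c_0k^{-\theta}$ for $k\in\cK$, where $c_0\le1/4$ is a small constant. With $c_0'=c_0/(1-2^{-\theta})$,
\begin{equation}\label{eq:w}
\sum_{k\in\cK,\,k\ge y}w_k\le c_0'y^{-\theta}\qquad(y>0).
\end{equation}
Given $\mu_k\in[0,1]$, let $S_{t,k}$, for $t\in\mathbb Z$ and $k\in\cK$, be independent with values in $\{-1,0,1\}$ and
\[
\PP(S_{t,k}=\pm1)=\frac{w_k}{2k}(1\pm\mu_k).
\]
When $S_{t,k}\ne0$, we say that the \emph{episode} $(t,k)$ covers the times $t,\dots,t+k-1$. The law of the set of episodes does not depend on $(\mu_k)$. Each time is covered with the same probability $w\le c_0'k_0^{-\theta}$.

Let $Z_i$ be a fixed function of $(S_{i-j,k})_{k\in\cK,\,0\le j<k}$ and of the $i$-th term of an independent i.i.d.\ sequence. Then $(Z_i)$ is strictly stationary. To bound $\alpha_j$, recompute $(Z_i)_{i\ge j}$ after setting $S_{t,k}=0$ for all $t\le0$. The new sequence is independent of $(Z_i)_{i\le0}$. It equals the original one unless time $j$ is covered by an episode of length greater than $j$. By \eqref{eq:w}, $\alpha_j\le2c_0'j^{-\theta}$. Thus $(H_3)$ holds for small $c_0$.

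\subsection{Two close laws}

\begin{proposition}\label{prop:two}
For large $n$ and every integer $N\in[\sqrt n,n]$, there are $P_0\in\cP_0$ and $P_1\in\cP(\beta)$ such that the regression function $r_1$ of $P_1$ satisfies
\[
r_1(x)\ge c\,\psi_\beta(N),\qquad\text{and}\qquad\E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2\le e^{n/N}.
\]
\end{proposition}

\begin{proof}
It suffices to treat each term of $\psi_\beta(N)$ separately. Below, $c_1\le1$ is a small constant.

For the first term, take the $X_i$ i.i.d.\ with density $f_0$, and $\xi_i=0$. Let $h=N^{-1/(2\beta+d)}$ and $r_1=c_1h^\beta\varphi((\cdot-x)/h)$. For small $c_1$, we have $r_1\in\Sigma(\beta,L)$, and the second moment of the likelihood ratio is
\[
\big(\E e^{r_1(X_1)^2/\sigma^2}\big)^n\le\exp(Cc_1^2nh^{2\beta+d})\le e^{n/N}.
\]
We now assume $\tau>0$ and treat the term $\chi_\beta(N)$.

\emph{Step 1: construction.} Take $h=h_N$ from Lemma \ref{lem:rate}, $\ell=\lceil N^{1/(1+\theta)}\rceil$ and $k_0=\lceil v^{-2/\theta}\rceil\le\ell$. Use the episodes with $\cK=\{2^jk_0:j\ge0\}\cap[1,\ell]$, so that $w\le c_0'v^2$. Put
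\[
f_h=v^{-1}\varphi((\cdot-x)/h),\qquad f_*=\frac{f_0-wf_h}{1-w}.
\]
For large $n$, $f_*$ is a density, and $f_*=g_0+O(v)$ uniformly on $\Gamma$. Given all the $S_{t,k}$, let the $X_i$ be independent, with density $f_h$ if $i$ is covered and $f_*$ otherwise.

For $k\in\cK$ let $M_k=(v^2k^\theta)^{1/p}$, so that $k^{-\theta}M_k^2=v^2b_k$, where $b_k=b_k(h)$. If $(t,k)$ is the only episode covering $i$, put $T_i=\tau M_kS_{t,k}/2$. If no episode or several episodes cover $i$, put $T_i=0$. Define
\[
Y_i=T_i+\varepsilon_i,\qquad r(X_i)=\E[T_i\mid X_i],\qquad\xi_i=T_i-r(X_i).
\]
The law $P_0$ corresponds to $\mu_k=0$. The law $P_1$ corresponds to
\[
\mu_k=\frac{c_1kM_k}{\sqrt{N\Xi}},\qquad\text{where}\quad\Xi=\sum_{k\in\cK}k^{1-\theta}M_k^2=v^2\sum_{k\in\cK}kb_k .
\]
Keeping one term of $\Xi$ gives $\mu_k^2\le c_1^2k^{1+\theta}/N\le2^{1+\theta}c_1^2$. So $\mu_k\le1$ for small $c_1$.

\emph{Step 2: the regression function.} The marginal density of $X_i$ is $f_0$, so $(H_1)$ holds. As $T_i$ vanishes at uncovered times, $r=\E[T_i]f_h/g_0$. Moreover
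\[
\E T_i=\frac\tau2\sum_{k\in\cK}w_k'M_k\mu_k,
\]
where $w_k'\in[w_k/2,w_k]$ is the probability that $i$ is covered by exactly one episode and that this episode has length $k$. Thus $r=0$ under $P_0$, and $\E T_i\asymp c_1\sqrt{\Xi/N}$ under $P_1$.

The sequence $b_k$ is nonincreasing, with $b_k\le1$ and $b_{k_0}\ge2^{-\theta}$. Dyadic summation therefore gives $\sum_{k\in\cK}kb_k\asymp\sum_{k\le\ell}b_k$, that is, $\Xi\asymp Nv^2D_N(h)^2$. By \eqref{eq:hN},
\[
r_1=\delta\,\varphi((\cdot-x)/h)\qquad\text{with}\quad\delta\asymp c_1\chi_\beta(N)\le c_1h^\beta .
\]
The implied constants do not depend on $c_1$, so $r_1\in\Sigma(\beta,L)$ for small $c_1$. For large $n$ we also have $\|r_1\|_\infty\le\min(r_{\sup},\tau/2)$.

\emph{Step 3: the remaining hypotheses.} Appendix \ref{app:epi} gives $(H_3)$. For $i\ne j$, the density of $(X_i,X_j)$ is a mixture of products of $f_*$ and $f_h$. It is at most
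\[
\|f_*\|_\infty^2+2w\|f_*\|_\infty\|f_h\|_\infty+w\|f_h\|_\infty^2\le g_0^2+O(v)+c_0'\|\varphi\|_\infty^2 .
\]
This is at most $Q$ for small $c_0$ and large $n$, which gives $(H_2)$. On $\Gamma^2$ the same density is at least $(1-2w)\inf_\Gamma f_*^2\ge g_0^2/2$.

Let $y>1$. If $|\xi_i|>\tau y$, then $|T_i|>\tau y/2$, so $i$ is covered by an episode with $M_k>y$. This is impossible if $p=\infty$. If $p<\infty$, it has probability at most $c_0'v^2y^{-p}$ by \eqref{eq:w}. Given the episodes, the density of $(X_i,X_j)$ is at most $\|\varphi\|_\infty^2v^{-2}$. By Bayes' formula,
\[
\PP(|\xi_i|>\tau y\mid X_i,X_j)\le2g_0^{-2}\|\varphi\|_\infty^2c_0'\,y^{-p}\le y^{-p}
\]
for small $c_0$. This gives $(H_6)$. The conditions on $c_0$ do not involve $c_1$, so $c_0$ can be fixed first.

\emph{Step 4: the likelihood ratio.} Consider the $S_{t,k}$ with $k\in\cK$ and $2-k\le t\le n$. There are at most $2n$ of them for each $k$. Given these variables, the observations have the same law under $P_0$ and $P_1$. By Jensen's inequality and independence,
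\[
\E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2\le\prod_{k\in\cK}\Big(1+\frac{w_k\mu_k^2}k\Big)^{2n}\le\exp\Big(\frac{2c_0c_1^2n}N\Big)\le e^{n/N}.\qedhere
\]
\end{proof}

For these two laws and any estimator $\tilde r$,
\begin{equation}\label{eq:constr}
R(\tilde r,P_0)\le\tfrac1{16}r_1(x)^2e^{-n/N}\quad\Longrightarrow\quad R(\tilde r,P_1)\ge\tfrac18r_1(x)^2 .
\end{equation}
Indeed, let $F=\{|\tilde r|\ge r_1(x)/2\}$. Markov's inequality gives $P_0(F)\le e^{-n/N}/4$, and the Cauchy--Schwarz inequality then gives $P_1(F)\le1/2$.

\subsection{Proof of the lower bound in Theorem \ref{th:minimax}}

Proposition \ref{prop:two} and \eqref{eq:constr}, with $N=n$, give the bound $c\,\psi_\beta(n)$.

For the other term, use the episodes with $\cK=\{2n\}$ and $\mu_{2n}=0$, and take $\xi_i=0$. At uncovered times, draw $X_i$ from $f_0$. At covered times, draw it uniformly from a fixed cube disjoint from $\Gamma\cup B_1$. All draws are conditionally independent. On $\Gamma$ the marginal density is $(1-w)g_0$, and on $\Gamma^2$ the bivariate densities are at most $g_0^2$. The hypotheses therefore hold for large $n$.

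Let $P_0$ and $P_1$ have regression functions $0$ and $r_1=c_1\varphi(\cdot-x)$. For small $c_1$, both belong to $\cP(\beta)$. Any episode starting in $\{2-n,\dots,1\}$ covers all of $1,\dots,n$. Such an episode occurs with probability at least
\[
1-e^{-w_{2n}/2}\ge w_{2n}/4 .
\]
On this event the observations are the same under both laws. Hence
\[
R(\tilde r,P_0)+R(\tilde r,P_1)\ge\frac{w_{2n}}4\cdot\frac{r_1(x)^2}2\ge cn^{-\theta}.
\]
This completes the proof of Theorem \ref{th:minimax}. \qed

\subsection{Proof of Theorem \ref{th:price}}

Since $e(\beta)<e(\beta')\le\theta/2$, we have $\psi_\beta(n)\ge n^{-e(\beta)}\ge n^{-\theta/2}$. Let $b=e(\beta')-e(\beta)$, and apply Proposition \ref{prop:two} with $N=\lceil n/(b\log n)\rceil$. Then
\[
r_1(x)^2e^{-n/N}\ge cn^{-2e(\beta)-b}.
\]
On the other hand $P_0\in\cP(\beta')$, so $R(\tilde r,P_0)\le(\log n)^{2a}n^{-2e(\beta)-2b}$. For large $n$, \eqref{eq:constr} applies. It gives $R(\tilde r,P_1)^{1/2}\ge c\,\psi_\beta(N)$, and $\psi_\beta(N)\asymp\psi_\beta(n/\log n)+n^{-\theta/2}$. \qed

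\subsection{Proof of Corollary \ref{cor}}

Let $s=\beta/d$. For $\tau=0$, the claim follows from Theorems \ref{th:adapt} and \ref{th:minimax} by comparing $\theta/2$ with $s/(2s+1)$.

Let $\tau>0$. The stated condition implies $\theta/2\ge s/(2s+1)$, so it remains to examine $\chi_\beta$. If $s\le1$, then $\kappa=\theta/(2+2\theta)$, which is at least $s/(2s+1)$ exactly when $\theta\ge2s$. If $s>1$, then $\kappa$ increases with $\rho$, so $\kappa\le s\theta/(2s\theta+2)$. For $\theta<2$ this is less than $s/(2s+1)$. For $\theta\ge2$ and $p>4$, we have $\theta\gamma>1$. Then $\chi_\beta$ has no logarithmic factor, and $\kappa=s\theta/(2s\theta+2)\ge s/(2s+1)$. \qed

\subsection{Proof of Theorem \ref{th:no}}

Take the process $(X_i,\varepsilon_i,\xi_i)$ that defines $P_1$ in Step 1 of the proof of Proposition \ref{prop:two}, with $\beta=d$ and $N=n$. Then $v=n^{-\theta/(2+2\theta)}$, $\cK=\{\ell\}$ and $r_1(x)\ge cv$. Let $P'$ be the law of the observations $(X_i,\varepsilon_i+\xi_i)$. It belongs to $\cP_0$.

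With probability at least $1-2nc_0\ell^{-1-\theta}\ge1/2$, no time in $\{1,\dots,n\}$ is covered. Conditionally on this event, the $X_i$ are i.i.d.\ with density $f_*$, and the responses are $-r_1(X_i)+\varepsilon_i$. For large $n$ this conditional law $P''$ belongs to $\cP^{\rm iid}(d)$. As measures on the sample space, $P'\ge P''/2$. Therefore
\[
R(\tilde r,P')+R(\tilde r,P'')\ge\tfrac12\E_{P''}\big[\tilde r^{\,2}+(\tilde r+r_1(x))^2\big]\ge\tfrac14r_1(x)^2\ge cn^{-\theta/(1+\theta)},
\]
which is the claim. \qed

\end{document}
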